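# Using Erasures Twice: Reverse and Two-Way 1-out-of-$m$ Oblivious Transfer for Large $m$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sample-wise 1-out-of-$m$ oblivious transfer (OT) between semi-honest parties who share a binary erasure channel or source with erasure probability $0<p<1$. In the direction of the channel, the capacity is known to be $p/(m-1)$ for large $m$. We show that the capacity *against* the direction of the channel is $(1+o(1))h(p)/m$ as $m\to\infty$, where $h$ is the binary entropy function, and that this rate is achievable with perfect privacy. For $p\le 0.77$ and large $m$, the channel is therefore worth more backwards than forwards. We then show that the same samples can support a $1-o(1)$ fraction of *both* capacities simultaneously, with exponentially small leakage. This determines the two-way capacity region up to a factor $1+o(1)$. The construction also produces two 1-out-of-$m$ OTs in opposite directions from an amortized $(1+o(1))m$ ordinary bit OTs, asymptotically the cost of one of them alone.

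## I. Introduction

In *sample-wise* 1-out-of-$m$ OT, introduced by Wang and Ishwar [1], a sender holds a binary table with $m$ columns and a receiver privately reads one entry from each row. For a binary erasure channel or source (BEC/BES) running from sender to receiver, they show that the capacity is $\min\{1-p,\,p/(m-1)\}$. To give outputs to both parties, their secure function computation (SFC) protocol takes a channel in each direction and spends each channel on one transfer. We ask what a single erasure channel can do in the opposite direction, and whether the two directions have to compete for its samples.

A BES contains two secrets. The values of the erased bits, $p$ bits per sample, are hidden from the party who sees the erasures. The *locations* of the erasures, $h(p)$ bits per sample, are hidden from the other party. We prove that, for large tables, each secret can protect a table of nearly its own size, and that both can do so at once.

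- The reverse OT (**ROT**) protocol runs against the channel. It is perfectly private and achieves rate $h(p)/(m+O(\sqrt m\log m))$, while no protocol exceeds $h(p)/(m-1)$.
- The duplex OT (**DOT**) protocol runs in both directions on the same samples. For large table widths $m,m'$, it achieves the rate pair $(1-o(1))\,(p/m,\ h(p)/m')$. The capacity region is thus asymptotically a rectangle, whereas time sharing gives a triangle.
- With a channel in each direction, as in [1], the optimal rate for exchanging table lookups is $(1+o(1))(p+h(p))/(2m)$. At $p=1/2$, this is asymptotically three times the rate of one forward-optimal transfer per channel.

These results are asymptotic in the table width. We do not determine the exact capacity for fixed $m$, and we make no claim of computational efficiency.

Throughout, the parties are semi-honest and computationally unbounded. Our upper bound adapts the entropy arguments of [2]–[5], and the new contribution is achievability. Wolf and Wullschleger [6] showed that bit OT can be reversed. With the reduction of [7], this gives the reverse rate $\min\{p,1-p\}/(m-1)$, and using [7] once per direction costs $2(m-1)$ bit OTs. Shekofteh and Chou [8] recently found the $K$-out-of-$N$ capacity of the BEC in the forward direction. The closest idea to **ROT** is the reverse reconciliation of Koyama and Watanabe [9] for 1-out-of-2 string OT, in which the OT sender decodes from a hash supplied by the receiver. The last stage of **DOT** uses the small-bias masking of Dodis and Smith [10] and randomly scaled algebraic-geometry codes, as in the correlation extractors of [11], [12]. Those extractors lose a constant factor in rate. We avoid that loss by computing on the codes with only a small auxiliary supply of OTs. We know of no earlier protocol that attains the constant $h(p)$ or the corner of the rectangle.

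## II. Problem Formulation

Logarithms are to base 2, and products of vectors are coordinatewise. The erasure probability $p\in(0,1)$ is fixed, and implied constants may depend on it.

### A. Two-Way Sample-wise Oblivious Transfer

Alice holds a $k\times m$ binary table $\mathbf A$, and Bob holds selections $B\in[m]^k$. Bob should obtain $G=(\mathbf A_{i,B_i})_{i\le k}$. Primes denote the opposite direction: Bob holds a $k'\times m'$ table $\mathbf A'$, Alice holds selections $B'$, and Alice should obtain the selected entries $G'$.

The parties have local randomness, unlimited noiseless discussion, and $n$ uses of a BEC$(p)$, which they may interleave with the discussion. Unless stated otherwise, Alice chooses the inputs $X^n$ and Bob sees the outputs $Y^n$. The BES$(p)$ is the special case in which uniform bits are sent before any discussion. Our protocols need only the BES, and our upper bound holds for the BEC.

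Let $\mathsf V_A,\mathsf V_B$ be the parties' complete views, including their inputs. Following [1], we require that each party's output be wrong with probability less than $\epsilon$, and that

$$I(\mathbf A,B';\mathsf V_B\mid \mathbf A',B,G)<\epsilon,\qquad I(\mathbf A',B;\mathsf V_A\mid \mathbf A,B',G')<\epsilon. \tag{1}$$

Privacy is *perfect* if both quantities are zero. A pair $(R,R')$ is *achievable* if, for every $\epsilon>0$ and all large $n$, there is such a protocol with $k/n>R-\epsilon$ and $k'/n>R'-\epsilon$.

Capacities refer to independent uniform inputs. The *reverse capacity* $C'_m$ is the largest achievable $R'$ when $k=0$ and $m'=m$. Our protocols are *distribution-free*, meaning that their guarantees hold for every input distribution.

### B. Two Standard Subprotocols

**Arranging erasures.** This is the mechanism of [1]. Bob privately chooses an erasure pattern whose length and number of erasures are public. He aborts if $Y^n$ has too few erasures or non-erasures. Otherwise he announces a uniformly random injection from the positions of his pattern into $[n]$ that respects erasure status.

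The probability of any given injection, together with any given erasure pattern on the unused positions, depends only on the total number of erasures. So the announcement and the unused samples are independent of Bob's choice, and we may ignore them. In effect, Alice holds fresh uniform bits and Bob sees them through a secret pattern of his choice. With any fixed relative surplus of samples, the abort probability is exponentially small.

**Affine evaluation.** Two bits with one uniformly placed erasure form a *random bit OT*: Alice holds bits $(x_0,x_1)$ and Bob holds bits $(y_0,y_1)$, uniform subject to $x_0+y_0=x_1y_1$. Each costs $1/\min\{p,1-p\}$ samples asymptotically, and each yields a perfectly private 1-out-of-2 bit OT in either direction [6], [13].

With $de$ bit OTs, one party can learn the value of the other's affine map $\mathbb F_2^d\to\mathbb F_2^e$ at a point of its choice (cf. [14]). The sender splits the constant term into $d$ random additive shares, and offers the $i$-th share with or without the $i$-th column added. Both views can be simulated exactly, so we treat these evaluations as ideal.

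### C. Cells

Fix a large length $\ell$ and put $w=\lfloor p\ell\rfloor$. A random square binary matrix is invertible with probability greater than $1/4$. Hence there is a $w\times\ell$ binary matrix $\mathbf H$ for which the family

$$\mathcal E=\{E\subseteq[\ell]:\ |E|=w,\ \text{the columns of $\mathbf H$ in $E$ are independent}\}$$

has size at least $\frac14\binom{\ell}{w}$. In particular, $\log|\mathcal E|=\ell h(p)-O(\log\ell)$. For $E\in\mathcal E$ and $t\in\mathbb F_2^w$, let $e_E(t)$ be the unique vector supported on $E$ with syndrome $\mathbf He_E(t)=t$.

In a *cell*, Alice holds a uniform $X\in\mathbb F_2^\ell$, and Bob holds a pattern $E\in\mathcal E$ together with the bits of $X$ outside $E$. A cell can be arranged from $\ell+O(1)$ samples, amortized. We use two facts about it.

- The syndrome $\mathbf HX$ is uniform given Bob's data.
- For every $t$, Bob can compute $X^{[t]}=X+e_E(t+\mathbf HX)$, the unique word of syndrome $t$ that agrees with what he received.

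The following lemma supplies the keys for both protocols.

**Lemma II.1.** *Fix an integer $s\ge1$ and $0<\beta<1$. Let $Z$ be uniform on $\mathcal Z\subseteq\mathbb F_2^\ell$. Let $\Phi:\mathcal Z\to\mathbb F_2^\ell$ be a random map with $\Pr[\Phi(z)=\Phi(z')]\le4\beta^d$ whenever $z,z'$ are at Hamming distance $d$. Put $a=\lfloor(\log|\mathcal Z|)/s\rfloor$. Independently draw copies $\Phi_1,\dots,\Phi_a$ of $\Phi$ and uniformly random linear maps $\phi_1,\dots,\phi_a:\mathbb F_2^\ell\to\mathbb F_2^s$. Averaged over these maps, the entropy of $(\phi_j(\Phi_j(Z)))_{j\le a}$ is at least $as-O(\log^2\ell)$. The constant depends only on $s$ and $\beta$.*

*Proof.* Choose an integer $d_0=O(\log\ell)$ with $4\beta^{d_0}\le2^{-s}/\ell$. Two points at distance at least $d_0$ have the same image with probability at most $2^{-as}(1+1/\ell)^a\le3\cdot2^{-as}$. Two independent copies of $Z$ are closer than $d_0$ with probability at most $(\ell+1)^{d_0}/|\mathcal Z|\le(\ell+1)^{d_0}2^{-as}$. The expected collision probability is therefore at most $(3+(\ell+1)^{d_0})2^{-as}$. Entropy is at least the negative logarithm of the collision probability, and Jensen's inequality finishes the proof. ∎

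We apply the lemma to three random maps.

- **(E1)** $\mathcal Z=\mathcal E$ and $\Phi(E)=x+e_E(t)$, with $x$ fixed and $t$ uniform. The vector $e_E(t)$ is uniform among those supported on $E$, and it equals $e_{E'}(t)$ exactly when it is supported on $E\cap E'$. This has probability $2^{-d/2}$.
- **(E2)** $\Phi(x)$ is $x$ with the coordinates in a uniform $E\in\mathcal E$ set to zero. A collision requires $E$ to contain $d$ given coordinates, which has probability at most $4(w/\ell)^d\le4p^d$.
- **(E3)** $\Phi(x)=y+xv$, with $y$ fixed and $v$ uniform. A collision has probability $2^{-d}$.

## III. Reverse Sample-wise Oblivious Transfer

In this section Bob, who sees the erasures, holds the table. He stores it in the erasure patterns of his cells. Alice announces a syndrome for every cell, and Bob decodes and returns the result. A true syndrome only returns Alice's own word. A false one exposes some of the erasure locations, and Bob cannot tell which syndrome is false.

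### A. Reverse Oblivious Transfer Protocol

Put $b=\lfloor\log|\mathcal E|\rfloor$. By Lemma II.1 with $s=1$ and (E1), there are syndromes $t_j$ and linear forms $\phi_j$ such that the image of

$$\Gamma:\mathcal E\to\mathbb F_2^b,\qquad \Gamma(E)=\big(\phi_j(e_E(t_j))\big)_{j\le b},$$

has density $\Delta\ge2^{-O(\log^2\ell)}$.

If a set $\mathcal S\subseteq\mathbb F_2^b$ misses a fraction $f$ of the space, then by averaging some $\mathcal S\cup(\mathcal S+v)$ misses at most $f^2$. After $r=\lceil\log(b/\Delta)\rceil=O(\log^2\ell)$ such steps, the image of $\Gamma$ has grown to miss a fraction at most $\exp(-2^r\Delta)<2^{-b}$, so it misses nothing. Thus there is a $b\times r$ matrix $\mathbf L$ such that every vector in $\mathbb F_2^b$ has the form $\Gamma(E)+\mathbf L\kappa$. Fix one such representation for each vector.

The **ROT** protocol treats each row separately, except that the cells and bit OTs for all rows are arranged together. Pad Bob's row with zeros and cut it into $u=\lceil m/b\rceil$ pages $D_1,\dots,D_u\in\mathbb F_2^b$. Suppose that Alice wants bit $j$ of page $c^*$.

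1. Bob draws a uniform $\rho\in\mathbb F_2^b$ and writes $D_c+\rho=\Gamma(E_c)+\mathbf L\kappa_c$ for each $c$. He arranges $u$ cells with patterns $E_1,\dots,E_u$.
2. Alice sends $\mathbf HX_c$ for each cell $c\ne c^*$, and $\mathbf HX_{c^*}+t_j$ for cell $c^*$.
3. For each cell, Bob returns the word that has the announced syndrome and agrees with what he received. This is $X_c$ if $c\ne c^*$, and $X_{c^*}+e_{E_{c^*}}(t_j)$ otherwise. From it, Alice computes $\Gamma(E_{c^*})_j$.
4. Alice obtains $(\mathbf L\kappa_{c^*}+\rho)_j$ by affine evaluation. This is the inner product of Bob's vector $(\kappa_1,\dots,\kappa_u,\rho)$ with a vector that she knows, so it costs $ur+b$ bit OTs. She outputs the sum of her two bits.

### B. Analysis and Achievable Rates

The output is correct unless the arrangement aborts, and that event is independent of the inputs. Bob sees only the announced syndromes, which are independent and uniform given his data, whatever Alice's selection. Alice's view is determined by her own data, her output, and $E_{c^*}$. The pattern $E_{c^*}$ is a fixed function of $D_{c^*}+\rho$, which is uniform whatever the table. Privacy is therefore perfect for both parties.

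The number of samples per row is

$$u(\ell+O(1))+O(ur+b)=\frac m{h(p)}+O\!\left(\frac{m\log^2\ell}{\ell}+\ell\right).$$

Taking $\ell=\lceil\sqrt m\log m\rceil$ proves the following.

**Theorem III.1.** *For all sufficiently large $m$ and every input distribution, the **ROT** protocol uses a BES/BEC$(p)$ from Alice to Bob to perform 1-out-of-$m$ sample-wise OT from Bob to Alice, with perfect privacy and at rate*

$$\frac{h(p)}{m+O(\sqrt m\log m)}.$$

We state the upper bound in a form that also covers the later sections.

**Theorem III.2.** *Let the inputs be independent and uniform. Suppose that a protocol meets the requirements of Section II-A, using a BEC$(p)$ $n_1$ times from Alice to Bob and $n_2$ times from Bob to Alice, on a fixed schedule. Then*

$$k\big(m-1-m^2(\epsilon+\sqrt\epsilon)\big)\le n_1p+n_2h(p)+1+\epsilon,$$
$$k'\big(m'-1-m'^2(\epsilon+\sqrt\epsilon)\big)\le n_1h(p)+n_2p+1+\epsilon.$$

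*If the resource is instead $n$ random bit OTs, both bounds hold with right side $n+1+\epsilon$.*

*Proof.* By symmetry it suffices to prove the first bound. Let $W$ consist of the discussion and Alice's end of every channel use, or her half of every random bit OT. The joint law of the views is a product of factors, each depending on $W$ and only one view. Hence $\mathsf V_A-W-\mathsf V_B$ is a Markov chain.

Each symbol that Alice sends contributes at most $H(X|Y)\le p$ to $H(W|\mathsf V_B)$, and each symbol that she receives contributes at most $H(Y|X)=h(p)$. So

$$H(W|\mathsf V_B)\le n_1p+n_2h(p).$$

For random bit OTs, the corresponding bound is $n$.

By the Markov chain, Bob's view can be resampled from $(W,B)$. So some decoder recovers $G$ from $(W,B)$ with error less than $\epsilon$. Since $B$ is independent of $(\mathbf A,B',G')$, condition (1) gives $I(B;\mathbf A,W)<\epsilon$. By Pinsker's inequality, the decoder errs with probability less than $\epsilon+\sqrt\epsilon$ on a fresh uniform selection independent of $(\mathbf A,W)$. Running it on the $m$ cyclic shifts of that selection recovers all of $\mathbf A$. Fano's inequality gives

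$$H(\mathbf A|W)\le1+km^2(\epsilon+\sqrt\epsilon).$$

Finally, (1) gives $H(\mathbf A|\mathsf V_B)\ge k(m-1)-\epsilon$, while $H(\mathbf A|\mathsf V_B)\le H(W|\mathsf V_B)+H(\mathbf A|W)$. ∎

**Corollary III.1.** *The reverse capacity of the BES/BEC$(p)$ satisfies*

$$\frac{h(p)}{m+O(\sqrt m\log m)}\le C'_m\le\frac{h(p)}{m-1}.$$

As $m\to\infty$, the ratio of reverse to forward capacity tends to $h(p)/p$. This limit exceeds 1 for $p\le0.77$, equals 2 at $p=1/2$, and is unbounded as $p\to0$.

## IV. Two-Way Oblivious Transfer

Each one-way protocol spends the secret that the other one needs. In **ROT**, Alice reveals the erased bits through her syndromes. In the forward protocol of [1], Bob's arrangement reveals most of the erasure locations.

The **DOT** protocol avoids both disclosures. Each party derives keys from its own side of every cell, and rare, privately visible events let the other party learn one key symbol. The keys are only nearly uniform, and this small defect would accumulate over the cells. We remove it with a cheap auxiliary transfer that hides only small sets of unselected entries. This is a trade of privacy for rate, in the spirit of the bootstrap protocol of [1].

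Fix a power of two $q\ge4$, and put $Q=q^2=2^s$ and $\eta=1/(3Q)$. We identify the field $\mathbb F=\mathbb F_Q$ additively with $\mathbb F_2^s$.

### A. Keyed Cells and Codes

A *keyed cell* is a pair $(U,V)$ of finite random variables, held by Alice and Bob respectively, with *flags* $\sigma(U),\tau(V)$ and *keys* $K(U)\in\mathbb F^a$, $K'(V)\in\mathbb F^{a'}$. They must satisfy three conditions.

- **(K1)** $\sigma$ is independent of $V$, and $\tau$ is independent of $U$.
- **(K2)** For each $j\le a$, there is a flag value $\tau_j$ of positive probability such that $K_j$ is a function of $V$ on the event $\tau=\tau_j$. The same holds for each $K'_j$, with $\sigma$ and $U$ in place of $\tau$ and $V$.
- **(K3)** $H(K|V,\sigma)\ge(1-\eta)as$ and $H(K'|U,\tau)\ge(1-\eta)a's$.

**Lemma IV.1.** *Fix $s$ and let $\ell$ be sufficiently large. A cell with $E$ uniform on $\mathcal E$ can be made a keyed cell with $a=\lfloor w/s\rfloor$ and $a'=\lfloor(\log|\mathcal E|)/s\rfloor$. A block of $\ell$ random bit OTs can be made a keyed cell with $a=a'=\lfloor\ell/s\rfloor$.*

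*Proof.* For a cell, let $U=X$ and let $V$ be Bob's data. Draw patterns $E^{(j)}\in\mathcal E$, syndromes $t_j$ and linear maps $\phi_j,\phi'_j$ independently and uniformly. Define

$$K_j=\phi_j\big(X\text{ with the coordinates in }E^{(j)}\text{ set to zero}\big),\qquad K'_j=\phi'_j\big(X^{[t_j]}\big).$$

Given $V$, the word $X$ is uniform on a set of size $2^w$. Lemma II.1 with (E2) therefore gives a choice of the $E^{(j)}$ and $\phi_j$ with $H(K|V)\ge as-O(\log^2\ell)$. Given $X=x$, the pattern is uniform on $\mathcal E$, and $t_j+\mathbf Hx$ is a uniform syndrome. So (E1) gives a choice of the $t_j$ and $\phi'_j$ with $H(K'|U)\ge a's-O(\log^2\ell)$. Fix these choices.

Let $\tau=E$ if $E$ is one of the $E^{(j)}$, and $\tau=*$ otherwise. Let $\sigma=\mathbf HX$ if this is one of the $t_j$, and $\sigma=*$ otherwise. Condition (K1) holds because $E$ is independent of $X$ and $\mathbf HX$ is independent of $V$. Condition (K2) holds because Bob knows $K_j$ when $E=E^{(j)}$, and $K'_j=\phi'_j(X)$ when $\mathbf HX=t_j$. Each flag takes at most $\ell+1$ values, so conditioning on it costs at most $\log(\ell+1)$ bits. This gives (K3) for large $\ell$.

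For random bit OTs, write $U=(x_0,x_1)$ and $V=(y_0,y_1)$, now with entries in $\mathbb F_2^\ell$. Draw uniform $v_j,v'_j\in\mathbb F_2^\ell$ and put

$$K_j=\phi_j(x_0+x_1v_j),\qquad K'_j=\phi'_j(y_0+y_1v'_j).$$

Let $\tau=y_1$ if $y_1$ is one of the $v_j$, and $\sigma=x_1$ if $x_1$ is one of the $v'_j$, with value $*$ otherwise. Given $V$, the vector $x_1$ is uniform and $x_0+x_1v_j=y_0+x_1(y_1+v_j)$. The argument above applies with (E3), and symmetrically for $K'$. ∎

We also use a theorem of Garcia and Stichtenoth [15]: for every $i\ge1$, there is a smooth projective, absolutely irreducible curve over $\mathbb F_{q^2}$ with genus at most $q^i$ and at least $(q-1)q^i$ rational points.

**Lemma IV.2.** *For every $M>Q$, there are linear codes $\mathcal W,\mathcal W^+\subseteq\mathbb F^M$ with the following properties.*

- *(a) The product of two words of $\mathcal W$ lies in $\mathcal W^+$, and $\dim\mathcal W^+\le27M/q$.*
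- *(b) Words of $\mathcal W$ take all possible values on any $\lceil M/Q\rceil$ coordinates.*
- *(c) Every set $T$ of at most $M/Q$ coordinates is exactly the set of common zeros of two words of $\mathcal W$.*

*Proof.* Let $g$ be the least power of $q$ with $g\ge M/Q$, so that $q\le g<M/q$. Take the curve with $q^i=g$ and reserve one rational point $O$. Split $[M]$ into at most $M/((q-2)g)+1$ segments of length at most $(q-2)g$. Identify the coordinates of each segment with distinct rational points other than $O$.

Let $\mathcal W$ and $\mathcal W^+$ be the direct sums, over the segments, of the evaluation codes of the Riemann–Roch spaces $L(4gO)$ and $L(8gO)$. The product property is immediate. Since $\dim L(8gO)\le9g$, we have $\dim\mathcal W^+\le9M/(q-2)+9g\le27M/q$. This proves (a).

By Riemann–Roch, $L(4gO)$ takes arbitrary values at any $2g$ of the chosen points, which gives (b).

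For (c), work on one segment. Since $\dim L(2gO)\ge g+1>|T|$, some nonzero $f_1\in L(2gO)$ vanishes on the points of $T$ in that segment. It has at most $2g$ zeros. Choose $f_2\in L(4gO)$ equal to 0 on those points of $T$ and to 1 at the other zeros of $f_1$ in the segment. ∎

### B. Duplex Oblivious Transfer Protocol

The parties share $N$ independent keyed cells. We describe the forward transfer. The reverse transfer is its mirror image, run on *the same cells* with fresh local randomness and the keys $K'$.

Put $M=Na$, and view $\mathbb F^M$ as $N$ *slots* of $a$ symbols each. Alice packs each row of her table into $u=\lceil m/(as)\rceil$ slots, padding with zeros. This fits $k=\lfloor N/u\rfloor$ rows into a vector $A\in\mathbb F^M$. Let $T\subseteq[M]$ be the set of symbols that contain Bob's selected bits. It has one symbol in each row.

Let $\theta$ be half the smallest positive probability of a value of either flag. We take $m$ large enough that $u\ge\max\{Q,1/\theta\}$, so that $k\le M/Q$ and $k\le\theta N$. We do the same for $m'$.

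1. Each party announces whether every possible value of its flag occurs in at least $\theta N$ cells. If not, both transfers abort.
2. Bob sends a permutation $\pi$ of $[N]$. It is uniformly random subject to one constraint: if symbol $j$ of slot $c$ lies in $T$, then cell $\pi(c)$ has flag $\tau_j$. Step 1 guarantees that such permutations exist. Alice forms the pad
$$P=\big(K(U_{\pi(1)}),\dots,K(U_{\pi(N)})\big)\in\mathbb F^M.$$
By (K2), Bob knows $P_T$.
3. Bob picks $\delta_1,\delta_2\in\mathcal W$ whose set of common zeros is $T$. Alice draws uniform $\gamma_1,\gamma_2\in\mathcal W$ and $Z\in\mathcal W^+$. Bob obtains
$$\zeta=Z+\gamma_1\delta_1+\gamma_2\delta_2\in\mathcal W^+$$
by one affine evaluation at each coordinate of a fixed information set of $\mathcal W^+$. Each evaluation costs $2s^2$ bit OTs. He now knows $Z_T=\zeta_T$.
4. Alice draws uniform $\lambda\in(\mathbb F\setminus\{0\})^M$ and $\rho_1,\dots,\rho_k\in\mathbb F$. Let $\rho\in\mathbb F^M$ equal $\rho_i$ throughout row $i$, and zero on unused slots. She sends $\lambda$ and
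$$S=A+\rho+P+\lambda Z.$$
5. Bob computes $(A+\rho)_T$. For each row $i$, he obtains the one bit of $\rho_i$ that masks his selected bit, by an affine evaluation costing $s$ bit OTs. He then unmasks his output.

### C. Analysis and Achievable Rates

*Correctness.* The output is correct unless the parties abort. By Hoeffding's inequality, Step 1 aborts with probability $2^{-\Omega(N)}$.

*Privacy.* Fix all inputs. We show that Bob's view of *both* transfers is within total variation distance $2^{-\Omega(N)}$ of a law that depends only on $(\mathbf A',B,G)$. The argument for Alice is symmetric.

Besides his own data and randomness, Bob sees Alice's announcement in Step 1 and her permutation $\pi'$ from the reverse transfer. From the forward transfer, he sees $\zeta,\lambda,S$ and the bits of Step 5. Write $\bar T=[M]\setminus T$. The main task is to show that $S_{\bar T}$ is nearly uniform.

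Condition on the variable $\Lambda$ consisting of $V^N$, $\sigma^N$, $\pi'$ and Bob's randomness, and assume there is no abort. The permutation $\pi'$ depends on the cells only through $\sigma^N$. So, given $\Lambda$, the $U_c$ are independent with laws $P_{U|V_c,\sigma_c}$. By (K3) and Hoeffding's inequality, except with probability $2^{-\Omega(N)}$, the realized sequence of Alice's keys has conditional probability at most $Q^{-(1-2\eta)M}$.

Now $P$ is a rearrangement of that sequence, and $\Lambda$ determines both $\pi$ and $P_T$. After discarding conditional mass that averages to $2^{-\Omega(N)}$, the law of $P_{\bar T}$ is therefore a subprobability measure $\mu$ with

$$\max_x\mu(x)\le Q^{-(1-2\eta)M}. \tag{2}$$

The word $\zeta$ is uniform on $\mathcal W^+$ and independent of $(\Lambda,P,\gamma_1,\gamma_2)$. Conditioning also on $\zeta,\lambda,\rho$, we have

$$S_{\bar T}=\text{constant}+P_{\bar T}+\lambda_{\bar T}\,\omega,\qquad \omega=(\gamma_1\delta_1+\gamma_2\delta_2)_{\bar T}.$$

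Here $\omega$ is independent of $P$ and uniform on a linear code $\mathcal D\subseteq\mathbb F^{\bar T}$.

Put $d=\lceil M/Q\rceil$. At no coordinate of $\bar T$ do $\delta_1$ and $\delta_2$ both vanish. By Lemma IV.2(b), any $d$ coordinates of $\omega$ are then jointly uniform, so $\mathcal D^\perp$ has no nonzero word of weight at most $d$. It follows that every nonzero $v\in\mathbb F^{\bar T}$ satisfies

$$\Pr_\lambda\big[\lambda_{\bar T}v\in\mathcal D^\perp\big]\le(Q-1)^{-d}. \tag{3}$$

Indeed, the probability is zero if $v$ has weight at most $d$. Otherwise, fix $\lambda$ outside $d$ coordinates of the support of $v$. At most one completion gives a word of $\mathcal D^\perp$, because two would differ by a nonzero word of weight at most $d$.

Write $\hat\mu(v)=\sum_x\mu(x)(-1)^{\mathrm{Tr}\langle v,x\rangle}$, and let $\mu_\lambda$ be the convolution of $\mu$ with the law of $\lambda_{\bar T}\omega$. Then $\hat\mu_\lambda(v)$ equals $\hat\mu(v)$ if $\lambda_{\bar T}v\in\mathcal D^\perp$, and is zero otherwise. Let $\bar\mu$ be the uniform measure with the same total mass as $\mu$. Cauchy–Schwarz, Parseval, (2) and (3) give

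$$\mathbb E_\lambda\|\mu_\lambda-\bar\mu\|_1^2\le(Q-1)^{-d}\sum_v\hat\mu(v)^2\le(Q-1)^{-M/Q}Q^{2\eta M}=\left(\frac{Q^{2/3}}{Q-1}\right)^{M/Q}.$$

Since $Q\ge16$, this is $2^{-\Omega(N)}$. We may thus replace $S_{\bar T}$ by a uniform string independent of $(\Lambda,\zeta,\lambda,\rho)$, at a cost of $2^{-\Omega(N)}$ in total variation.

The rest of Bob's view can be simulated exactly.

- The vector $(A+\rho)_T$ is uniform, because $T$ meets each row once. Together with $G$, $P_T$, $\zeta$ and $\lambda$, it determines $S_T$ and the bits of Step 5.
- The vectors $\zeta$ and $\lambda$ are independent and uniform on their ranges.
- By (K1), $\sigma^N$ is i.i.d. and independent of $V^N$. Alice's announcement is a symmetric function of $\sigma^N$. Given no abort, exchangeability makes $\pi'$ uniform and independent of $V^N$, whatever her selections.

This proves the claim about Bob's view. The inputs range over a set of size $2^{O(N)}$, so continuity of conditional entropy bounds both quantities in (1) by $2^{-\Omega(N)}$, for every input distribution.

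*Rate.* The forward transfer uses at most

$$2s^2\cdot\frac{27M}{q}+sk\le\frac{55s}{q}N\ell$$

auxiliary bit OTs, since $k\le M/Q$ and $Ms\le N\ell$. The same bound holds for the reverse transfer. Arranging the cells and these OTs therefore takes

$$n=N\ell\,\big(1+O(1/\ell)+O(s/q)\big)$$

samples, with constants depending only on $p$. If the resource is random bit OTs, then $n\le N\ell(1+110s/q)$. The numbers of rows satisfy

$$k\ge\frac{Nas}{m+as}-1,\qquad k'\ge\frac{Na's}{m'+a's}-1.$$

First choose $q$ so that $s/q=2(\log q)/q$ is small. Next choose $\ell$ so that Lemma IV.1 applies and $(as/\ell,\ a's/\ell)$ is close to $(p,h(p))$, or to $(1,1)$ for random bit OTs. Then take $m,m'$ large, and finally let $N\to\infty$. This proves our main result.

**Theorem IV.1.** *For every $p\in(0,1)$ and $\xi\in(0,1)$, there is an $m_0$ such that the following holds for all $m,m'\ge m_0$ and every input distribution. Using a BES/BEC$(p)$ from Alice to Bob only, the **DOT** protocol achieves*

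$$(R,R')=(1-\xi)\left(\frac pm,\ \frac{h(p)}{m'}\right).$$

*Using random bit OTs instead, it achieves $(1-\xi)(1/m,\ 1/m')$. In both cases, the error probability and the leakages in (1) are exponentially small in $n$.*

Theorem III.2 matches both statements.

**Corollary IV.1.** *For every $\xi\in(0,1)$ and all $m,m'\ge m_0(p,\xi)$, the two-way capacity region $\mathcal C$ of the BES/BEC$(p)$ satisfies*

$$(1-\xi)\Big[0,\frac pm\Big]\times\Big[0,(1-\xi)\frac{h(p)}{m'}\Big]\ \subseteq\ \mathcal C\ \subseteq\ \Big[0,\frac p{m-1}\Big]\times\Big[0,\frac{h(p)}{m'-1}\Big],$$

*where $(1-\xi)[0,p/m]$ denotes the interval $[0,(1-\xi)p/m]$.*

**Corollary IV.2.** *As $m\to\infty$, the amortized number of random bit OTs needed for a pair of 1-out-of-$m$ bit OTs in opposite directions is $(1+o(1))m$. A single 1-out-of-$m$ bit OT already needs at least $m-1$.*

## V. Secure Function Computation

Two-way OT with $k=k'$ and $m=m'$ is an SFC problem in the sense of [1]. Each party's sample consists of an $m$-bit row and an index, and each party's function reads the other's row. Call this the *lookup exchange*. Running the optimal forward protocol once in each direction, each time on its own channel, achieves rate $p/(2(m-1))$ for large $m$.

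**Theorem V.1.** *For independent uniform inputs, as $m\to\infty$, the SFC capacity of the lookup exchange is*

$$(1+o(1))\,\frac{\min\{p,h(p)\}}{m}$$

*if a BES/BEC$(p)$ is available in one direction only. If it is available in both directions on a fixed schedule, and all samples are counted, the capacity is*

$$(1+o(1))\,\frac{p+h(p)}{2m}.$$

*Proof.* The first statement follows from Corollary IV.1. For the second, adding the two bounds of Theorem III.2 gives $2(m-1)R\le p+h(p)$. For achievability, give half of the samples to each direction. Run **DOT** on each half, on disjoint rows and with the parties' roles exchanged. Each table is then read at rate $(1-o(1))(p+h(p))/(2m)$. The two runs are independent and are private for every fixed input, so their combination is private. ∎

Thus, for $p\le0.77$ and large $m$, one channel achieves asymptotically twice the rate that separate forward transfers obtain from two, counted per sample. Two channels improve on separate transfers by the factor $1+h(p)/p$. It remains open whether the corner of the rectangle can be approached with perfect privacy, and what the exact region is for fixed $m$ and $m'$.
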